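# On the limits of consistent regression and classification with possibly missing response variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a bounded response $Y$ is missing with odds $e^{g(Z)}\varphi(Y)$, where $g$ is arbitrary, $\varphi$ belongs to a known class $\mathcal F$, and the predictors other than $Z$ serve as an instrument. Mojirsheibani, Pouliot and Shakhbandaryan (2022) take $\mathcal F$ to be totally bounded in the supremum norm. We determine how far this can be relaxed for convex, uniformly closed, pointwise separable classes that are bounded away from zero and infinity. A regression estimator that is consistent for every distribution with a complete instrument exists if and only if $\mathcal F$ is totally bounded in $L_1(\nu)$ for every probability measure $\nu$. In that case exponential bounds are attainable. The same condition governs the classification of thresholded responses.

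We also show that an identified regression function need not be recoverable by a Borel rule, even from an infinite sample. This happens for a totally bounded class of smooth convex functions when identification is required only within the class. It also happens for complete instruments when $\varphi$ may be unbounded, and there the worst-case error of every rule is at least that of replacing all missing responses by zero.

**MSC2020 subject classifications:** Primary 62G08; secondary 62D10, 62G20.

**Keywords and phrases:** Regression, missing not at random, instrument, total boundedness, universal consistency, classification.

## 1 Introduction

Work on responses that are not missing at random (NMAR) usually proceeds in two stages. One first finds conditions that identify the quantity of interest, and then estimates it under further regularity conditions. This paper asks which of those further conditions are needed.

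Let $(X,Y)\in\mathbb R^d\times[-1,1]$, let $\mu$ be the distribution of $X$, and put $m(x)=E[Y|X=x]$. With fully observed iid data, $m$ can be estimated consistently without any assumption (Stone (1977)). In fact, Devroye and Krzyżak (1989) show that suitable kernel estimators satisfy
$$P\Big\{\int|\widehat m_n-m|\,d\mu>t\Big\}\le e^{-c_1n}\tag{1}$$
for every distribution, every $t>0$ and all large $n$, with $c_1>0$ independent of $n$.

Now let $\Delta=1$ if $Y$ is observed and $\Delta=0$ otherwise. The data are iid copies $O_1,O_2,\dots$ of $O=(X,\Delta,\Delta Y)$. Write $X=(Z,V)$ and suppose that
$$P\{\Delta=1\,|\,X,Y\}=\pi(Z,Y)=\frac1{1+e^{g(Z)}\varphi^*(Y)},\tag{2}$$
where $g$ and $\varphi^*>0$ are unknown Borel functions. The excluded part $V$ is the instrument. The case $\varphi^*(y)=e^{\gamma y}$ was studied by Kim and Yu (2011) and, with an instrument, by Shao and Wang (2016). Mojirsheibani, Pouliot and Shakhbandaryan (2022), abbreviated MPS below, let $\varphi^*$ range over any class $\mathcal F$ that is totally bounded in the supremum norm, and they seek counterparts of (1). All references to MPS are to the arXiv version of December 2022.

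We obtain three results.

(i) Let $\mathcal F$ be convex, uniformly closed, pointwise separable, and bounded away from zero and infinity. Then consistency for all distributions with a complete instrument, the bound (1) for all identified distributions, and total boundedness of $\mathcal F$ in every $L_1(\nu)$ are equivalent. In particular, Stone's theorem fails even when the instrument is complete and $\pi$ is known to be continuous and close to $1/2$.

(ii) For a specific totally bounded class, every Borel rule fails at some distribution that is identified within the class, even if the rule uses the whole infinite sample. For complete instruments and unrestricted $\varphi^*$, the best worst-case limiting $L_1$ error equals the proportion of missing responses.

(iii) The equivalence in (i) extends to the classification of $I\{Y>y_0\}$ from partially labeled data.

Identification under completeness is due to D'Haultfœuille (2010). For mean functionals, Li, Miao and Tchetgen Tchetgen (2021) characterize identification and give a necessary condition for root-$n$ estimation. Compactness is a familiar *sufficient* condition for consistency in conditional moment models (Newey and Powell (2003)), and our upper bound follows that line of argument. Chen and Pouzo (2012) replace compactness by a penalty, under conditions that tie the tuning constants to approximation errors. Canay, Santos and Shaikh (2013) show that completeness cannot be tested. Our lower bounds grant identification and still exclude consistency at a fixed distribution. We know of no earlier result of this kind for model (2).

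Several ideas in the proofs have precedents.

- Topological criteria for consistency go back to Le Cam and Schwartz (1960) and Dembo and Peres (1994). Impossibility results for regression from non-iid sequences appear in Morvai, Kulkarni and Nobel (1999).
- Hiding dependence in the fine structure of a continuous variable underlies the results on testing of Shah and Peters (2020) and Gunsilius (2021); see also Sutherland (2026).
- Lemma 1 adapts to convex classes the independent sequences of Rosenthal (1974) and van Handel (2013).
- Inverses of injective linear operators can have high Borel class (Saint Raymond (1976)). Lemma 4 is a form of the classical Borel inseparability of coanalytic sets (Kechris (1995, Sec. 35)).

Section 2 states the results on regression and Section 3 treats classification. The proofs are in Section 4.

## 2 Main results

### 2.1 An estimator and an equivalence theorem

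The dimensions of $Z$ and $V$ are fixed, with $\dim V\ge1$. We allow $Z$ to be absent, in which case $g$ is a constant. A *law* is a distribution of $(X,Y,\Delta)$, and its *observed law* is the distribution of $O$. Let $\mathcal P(\mathcal F)$ be the set of laws that satisfy (2) for some $g$ and some $\varphi^*\in\mathcal F$.

**Definition.** A law in $\mathcal P(\mathcal F)$ is *identified within $\mathcal F$* if no other law in $\mathcal P(\mathcal F)$ has the same observed law. It is *identified* if it is identified within the class of all positive Borel functions. It is *complete* if $E|H(Z,Y)|<\infty$ and $E[H(Z,Y)|X]=0$ imply $H(Z,Y)=0$ almost surely.

Complete laws are identified. Indeed, the odds $w=e^g\varphi^*$ solve $E[\Delta w|X]=E[1-\Delta|X]$, an equation that involves only the observed law. If $\widetilde w$ is another positive solution, completeness applies to $H=\pi(\widetilde w-w)$. The odds and the observed law determine the law.

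**Assumption (F′).** $\mathcal F$ is a class of Borel functions from $[-1,1]$ to $[b,B]$, where $0<b<B<\infty$. It has a countable subset $\{\varphi_1,\varphi_2,\dots\}$ such that each member of $\mathcal F$ is the pointwise limit of a sequence from this subset.

The second requirement, pointwise separability, holds for every class of continuous functions and for every class that is totally bounded in the supremum norm.

Define
$$\eta(x)=E[\Delta Y|X=x],\qquad q(x)=E[1-\Delta|X=x],$$
$$\psi_1(x;\varphi)=E[\Delta Y\varphi(Y)|X=x],\qquad \psi_2(x;\varphi)=E[\Delta\varphi(Y)|X=x].$$
Let $\bar q(z)$ and $\bar\psi(z;\varphi)$ be defined like $q$ and $\psi_2$, but conditionally on $Z=z$. Put
$$m(x;\varphi)=\eta(x)+q(x)\frac{\psi_1(x;\varphi)}{\psi_2(x;\varphi)},\qquad R(\varphi)=\int\big|q(x)\bar\psi(z;\varphi)-\bar q(z)\psi_2(x;\varphi)\big|\,\mu(dx).\tag{3}$$
The family $m(\cdot\,;\varphi)$ is that of MPS, but we select its member by means of $R$.

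*Step 1.* Partition $\mathbb R^d$ into a grid of cubes of side $h=h_n$, where $h\to0$ and $nh^d\to\infty$, and use the induced grid for $Z$. Replace the six conditional expectations in (3) by sample averages over cells, with $0/0=0$, and replace $\mu$ by the empirical measure. This gives $\widehat m_n(x;\varphi)$ and $\widehat R_n(\varphi)$.

*Step 2.* Let $\widehat\varphi_n$ be the first minimizer of $\widehat R_n$ in $\mathcal F_n=\{\varphi_1,\dots,\varphi_n\}$, and put $\widehat m_n=\widehat m_n(\cdot\,;\widehat\varphi_n)$.

**Theorem 1.** *Let (F′) hold and let $P\in\mathcal P(\mathcal F)$ be identified. Suppose that either $\mathcal F$ is totally bounded in $L_1(P_Y)$, where $P_Y$ is the distribution of $Y$, or $(X,Y)$ has a density with respect to $\mu\times P_Y$. Then $\widehat m_n$ satisfies (1) for every $t>0$ and all large $n$, with $c_1>0$ depending on $P$, $\mathcal F$ and $t$.*

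The theorem requires no smoothness and no lower bound on $\pi$. Since $|\widehat m_n|\le1$, it extends to every $L_p$ norm with $p<\infty$. Our first main result is a converse.

**Theorem 2.** *Let $\mathcal F$ satisfy (F′) and be convex and closed in the supremum norm. The following are equivalent.*

*(a) Some estimator $m_n$ satisfies $E\int|m_n-m|\,d\mu\to0$ for every complete $P\in\mathcal P(\mathcal F)$.*

*(b) The estimator $\widehat m_n$ satisfies (1) for every identified $P\in\mathcal P(\mathcal F)$.*

*(c) $\mathcal F$ is totally bounded in $L_1(\nu)$ for every probability measure $\nu$ on $[-1,1]$.*

*If (c) fails, there is a constant $\kappa>0$, depending only on $\mathcal F$, such that every estimator has*
$$\limsup_{n\to\infty}E\int|m_n-m|\,d\mu\ge\kappa$$
*for some complete $P\in\mathcal P(\mathcal F)$ with $g=0$.*

By van Handel (2013, Theorem 1.3), condition (c) says that $\mathcal F$ is a universal Glivenko–Cantelli class.

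**An Example.** The continuous nondecreasing functions from $[-1,1]$ to $[b,B]$ are not totally bounded in the supremum norm. They satisfy (c) by Helly's selection theorem, so (1) is attainable. The class of all continuous functions from $[-1,1]$ to $[b,B]$ violates (c), however small $B-b$ may be. Hence no estimator is consistent for all complete laws in which $\pi$ is a continuous function of $y$ with values in $[0.49,0.51]$. This excludes every sieve or penalty method, including those with data-driven tuning.

**Remark 1.** In the laws constructed for Theorem 2, the joint distribution of $(X,Y)$ has a part that is singular with respect to $\mu\times P_Y$. The second alternative in Theorem 1 shows that this cannot be avoided. The examples of the next subsection have densities.

### 2.2 Identified regression functions that cannot be recovered

Theorem 1 assumes identification among all mechanisms, and it assumes bounds on $\varphi^*$. We now show that identification within $\mathcal F$ does not suffice, and that the bounds cannot simply be deleted. In both cases even an infinite sample does not help.

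A *rule* is a real Borel function of $(x,O_1,O_2,\dots)$. A sequence of rules may be an ordinary estimator. It may also be one rule repeated, such as an iterated limit of statistics. Let
$$\mathcal F_\circ=\big\{\varphi:[-1,1]\to[1,3]\ :\ \varphi\text{ is nondecreasing, convex, 1-Lipschitz, and }C^\infty\text{ on }(-1,1)\big\}.$$
This class is convex and totally bounded in the supremum norm.

**Theorem 3.** *Fix $\varrho\in(0,1)$ and $\delta>0$, and let $(m_n)$ be any sequence of rules.*

*(i) There is a law in $\mathcal P(\mathcal F_\circ)$, identified within $\mathcal F_\circ$, for which*
$$\limsup_{n\to\infty}E\int|m_n-m|\,d\mu\ge\varrho/13 .$$

*(ii) There is a complete law satisfying (2) for which*
$$\limsup_{n\to\infty}E\int|m_n-m|\,d\mu\ge(1-\delta)\varrho .$$

*In both parts $P\{\Delta=0\}=\varrho$, the function $g$ is constant, and $\varphi^*$ is $C^\infty$ on $(-1,1)$. Given $\Delta=1$, the pair $(X,Y)$ has a $C^\infty$ density on $[0,1]^d\times[-1,1]$ with values in $[1/4,3/4]$.*

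The constant in (ii) is sharp. Replacing each missing response by zero and applying a histogram estimator gives the limiting error $\int|\eta-m|\,d\mu\le\varrho$, under any missing mechanism. In the worst case, therefore, a complete instrument brings no improvement.

**Remark 2.** If $\mathcal F$ is compact in the supremum norm, Theorem 1 needs only identification within $\mathcal F$, because the limit function in its proof can then be taken in $\mathcal F$. Part (i) shows that "compact" cannot be replaced here by "totally bounded".

**Remark 3.** In part (i), $Z$ is uniform and independent of the other variables, so the laws satisfy all the distributional conditions in Assumptions (A)–(G) of Section 2 of MPS. Their Theorem 2 and Corollary 1 therefore cannot hold as stated. They cannot be restored by adding identification within $\mathcal F$ and changing the estimator. The step that fails is the identity in their Remark 2. It uses $E[\Delta/\pi_\varphi(Z,Y)\,|\,X,Y]=1$, which holds for the true mechanism but not for a general candidate $\pi_\varphi$.

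## 3 Applications to classification

Fix $y_0$ and suppose that the label $I\{Y>y_0\}$ is to be predicted from $X$, using $O_1,\dots,O_n$. Let $L(g_n)$ be the error probability of a classifier $g_n$ given the data, and let $L^*$ be the Bayes error. In $\eta$ and $\psi_1$, replace the factor $\Delta Y$ by $\Delta I\{Y>y_0\}$. Let $\widehat g_n$ predict 1 when the resulting version of $\widehat m_n$ exceeds $1/2$.

**Theorem 4.** *(i) Under the conditions of Theorem 1, for every $y_0$ and $t>0$ there is a constant $c_2>0$ such that $P\{L(\widehat g_n)-L^*>t\}\le e^{-c_2n}$ for all large $n$.*

*(ii) Let $\mathcal F$ be as in Theorem 2 and suppose that (c) fails. Then there are $y_0$ and $\kappa>0$ such that every sequence of classifiers has $\limsup_n EL(g_n)-L^*\ge\kappa$ for some complete $P\in\mathcal P(\mathcal F)$.*

When $Y$ itself is binary, as in Section 3 of MPS, total boundedness in $L_1(P_Y)$ is automatic. Part (i) then requires only (F′) and identification.

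## 4 Proofs of the main results

We first establish five lemmas. Let $\Omega=\{-1,1\}^{\mathbb N}$, with its uniform product measure $\lambda$. All rules may be truncated to $[-1,1]$.

For the lower bounds it is enough to treat $X=V\in\mathbb R$. Any further coordinates are taken uniform on $[0,1]$ and independent of everything else. Conditioning on $Z$ shows that this preserves completeness and identification within $\mathcal F$. Averaging a rule over the added coordinates, in the sample and in its argument, does not increase its risk, because the losses used below are convex.

**Lemma 1.** *Let $\mathcal F$ be a convex class of Borel functions with values in $[b,B]$ that violates (c). There are numbers $a>2c>0$ and $y_0$, functions $f_0,f_1,\ldots\in\mathcal F$, and a continuous injection $\iota:\Omega\to[-1,1]$ such that, for all $\omega\in\Omega$ and $j\ge1$,*
$$|f_0(\iota\omega)-a|\le\frac c{30},\qquad |f_j(\iota\omega)-f_0(\iota\omega)-c\,\omega_j|\le\frac1j,\qquad \iota\omega>y_0\iff\omega_1=1 .$$

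PROOF OF LEMMA 1. Choose $\nu$ and $u_1,u_2,\ldots\in\mathcal F$ whose mutual $L_1(\nu)$ distances are bounded away from zero. Passing to a subsequence, assume that $I\{u_j<\alpha\}$ converges weakly in $L_2(\nu)$ to some $G_\alpha$, for every rational $\alpha$.

For rationals $\alpha<\alpha'$, both $\nu\{u_i<\alpha,\,u_j\ge\alpha'\}$ and $\nu\{u_j<\alpha,\,u_i\ge\alpha'\}$ tend to $\int G_\alpha(1-G_{\alpha'})\,d\nu$ as $j\to\infty$ and then $i\to\infty$. If all these integrals vanished, finite rational grids of arbitrarily small mesh would give $\lim_i\limsup_j\int|u_i-u_j|\,d\nu=0$. Hence $\{G_\alpha>0,\ G_{\alpha'}<1\}$ has positive measure for some $\alpha<\alpha'$. Fix $\beta\in(\alpha,\alpha')$.

By Lusin's theorem, this set has a compact subset $K$ of positive measure on which every $u_j$ is continuous. Replace $K$ by the support of $\nu|_K$. From now on, "open" means open in $K$. Each nonempty open set has positive measure, so on it $u_j$ takes a value below $\alpha$ and a value above $\beta$ for all large $j$. In particular, $K$ has no isolated points and $\alpha>0$.

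We claim that any nonempty open sets $U_1,\dots,U_N$ contain points $y_i\in U_i$ with the following property: every $t\in[\alpha,\beta]^N$ equals $(f(y_i))_{i\le N}$ for some convex combination $f$ of the $u_j$.

To prove this, go through the $2^N$ sign patterns. For each pattern choose a large $j$, and intersect each $U_i$ with $\{u_j<\alpha\}$ or $\{u_j>\beta\}$, according as the $i$th sign is negative or positive. The sets remain nonempty and open. Choose the $y_i$ in the final sets. If $t$ were outside the convex hull of the $2^N$ resulting vectors $u=(u_j(y_i))_{i\le N}$, some vector $\ell$ would satisfy $\ell\cdot(u-t)<0$ for all of them. But the vector whose pattern agrees with the signs of $\ell$ has $\ell\cdot(u-t)\ge0$. This proves the claim.

Put $a=(\alpha+\beta)/2$ and $c=(\beta-\alpha)/4$. The claim with $N=1$ gives $f_0$ for which $U_\varnothing=\{y\in K:|f_0(y)-a|<c/30\}$ is nonempty.

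Suppose that $U_s$ is defined for $s\in\{-1,1\}^{j-1}$. In each $U_s$ take two disjoint nonempty open subsets, the one labeled $-$ lying to the left of the one labeled $+$. The claim gives points $y_{s\pm}$ in these subsets and a function $f_j$ with $f_j(y_{s\pm})=f_0(y_{s\pm})\pm c$. Choose open neighborhoods $U_{s\pm}$ of these points, of diameter below $1/j$ and with closures inside the chosen subsets, on which $|f_j-f_0\mp c|\le1/j$.

Let $\iota\omega$ be the unique point of $\bigcap_jU_{(\omega_1,\dots,\omega_j)}$, and let $y_0=\max\{\iota\omega:\omega_1=-1\}$. All the assertions follow. $\Box$

For the next two lemmas, let $\mathcal F$ be as in Theorem 2 and violate (c). Identify $\omega$ with $\iota\omega$ and put $D_j=f_j-f_0$. A *cylinder* is a subset of $\Omega$ obtained by fixing a finite, possibly empty, initial segment. Let $C_1,C_2,\dots$ list every cylinder infinitely often. For $1<v<2$, let $\xi(v)\in\Omega$ be the sequence of binary digits of $v-1$, written as signs. Put
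$$k(v,\omega)=\begin{cases}1+I\{\omega\in C_j\},&2^{-j}<v\le2^{1-j},\quad j\ge1,\\[2pt] 1+\dfrac{c\,\omega_1}{2(1+a)},&1<v<2.\end{cases}$$

A pair $\theta=(r,\varphi)$ is *admissible* if $\varphi\in\mathcal F$ and $r$ is a Borel function on $(0,2)\times\Omega$ with $\|r\|_\infty\le1/2$ and $\sup_\omega|r(v,\omega)|\to0$ as $v\downarrow0$. Under the distance $\|r-r'\|_\infty\vee\|\varphi-\varphi'\|_\infty$, the admissible pairs form a complete metric space. For bounded Borel $\tau$ on $\Omega$, define
$$\Lambda_v(d\omega)=(k+r)(v,\omega)\,\lambda(d\omega)+I\{v>1\}\big(\delta_{\xi(v)}+\delta_{-\xi(v)}\big)(d\omega),$$
$$N_\theta^\tau(v)=\int\tau\,(1+\varphi)\,d\Lambda_v,\qquad \Sigma_\theta=\int_0^2N^1_\theta(v)\,dv .$$
The mass of $\Lambda_v$ lies in $[1/4,4]$, so $1/2\le\Sigma_\theta\le8(1+B)$. The law
$$P_\theta(dv,d\omega,\Delta=1)=\Sigma_\theta^{-1}\,dv\,\Lambda_v(d\omega),\qquad P_\theta(dv,d\omega,\Delta=0)=\Sigma_\theta^{-1}\varphi(\omega)\,dv\,\Lambda_v(d\omega)$$
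satisfies (2) with $g=0$ and $\varphi^*=\varphi$.

Call $\theta$ *finite* if it is given by finite sums
$$r=\sum_lA_l(v)\,\omega_{j_l},\qquad\varphi=f_0+\sum_l\epsilon_lD_{j_l},$$
where the $A_l$ are bounded Borel functions that vanish near $0$, $\|r\|_\infty<1/2$, $\epsilon_l\ge0$ and $\sum_l\epsilon_l<1/2$. For such a pair put $\theta^i=(r,\varphi+D_i/2)$. By convexity, $\theta$ and $\theta^i$ are admissible.

**Lemma 2.** *(i) $P_\theta$ is complete for every admissible $\theta$.*

*(ii) If $\theta$ is finite and $\tau$ is bounded and Borel, then, uniformly in $v$ as $i\to\infty$,*
$$N^\tau_{\theta^i}(v)-N^\tau_\theta(v)=\frac12\int\tau D_i\,d\Lambda_v=\frac c2\,\xi_i(v)\big\{\tau(\xi(v))-\tau(-\xi(v))\big\}I\{v>1\}+o(1).\tag{4}$$

*(iii) Let $\theta$ be finite and $\rho>0$. For every sufficiently large $i$ there are finite pairs $\theta_1,\theta_2,\dots$, all within distance $\rho$ of $\theta$, such that*
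$$\lim_{j\to\infty}E_{\theta_j}F(O_1,\dots,O_n)=E_{\theta^i}F(O_1,\dots,O_n)$$
*for every $n$ and every bounded Borel function $F$.*

Part (ii) will show that passing from $\theta$ to $\theta^i$ changes $m$ by a fixed amount. Part (iii) says that arbitrarily small perturbations of $\theta$ imitate this change.

PROOF OF LEMMA 2. (i) The distribution of $Y$ is equivalent to $\lambda$, because $\pm\xi(v)$ has distribution $\lambda$ when $v$ is uniform on $(1,2)$. Suppose that $H(Y)$ is integrable and $E[H(Y)|V]=0$. Then $\widetilde H=(1+\varphi)H\in L_1(\lambda)$, and
$$\int\big(1+I_{C_j}+r(v,\cdot)\big)\widetilde H\,d\lambda=0\quad\text{for almost every }v\in(2^{-j},2^{1-j}].$$
Let $j\to\infty$ along the indices for which $C_j$ is a given cylinder $C$. This gives $\int\widetilde H\,d\lambda+\int_C\widetilde H\,d\lambda=0$. Taking $C=\Omega$ shows that the first integral is zero. Thus $\widetilde H$ integrates to zero over every cylinder, and $H=0$ almost surely.

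(ii) By Lemma 1, replacing $D_i$ by $c\,\omega_i$ costs $O(1/i)$. The two atoms then give the main term. The functions $\tau\,(k+r)(v,\cdot)$, $0<v<2$, form a totally bounded subset of $L_1(\lambda)$. This is because $r(v,\cdot)$ stays in a bounded finite-dimensional set, and only finitely many distinct cylinders have measure above any given positive number. Their integrals against $\omega_i$ therefore tend to zero uniformly.

(iii) Choose $\epsilon>0$ with $\epsilon B<\rho$ and $\epsilon+\sum_l\epsilon_l<1/2$. With $\Lambda_v$ the measure associated with $\theta$, put
$$A(v)=\frac1{2c\epsilon}\int D_i\,d\Lambda_v .$$
By (4) with $\tau=1$, we have $\|A\|_\infty<\min\{\rho,\,1/2-\|r\|_\infty\}$ for all large $i$. Fix such an $i$ and define
$$\theta_j=\big(r+A(v)I\{v>1/j\}\,\omega_j,\ \ \varphi+\epsilon D_j\big).$$
These pairs are finite and within distance $\rho$ of $\theta$.

All the observed laws are dominated by one finite measure $M$ with three mutually singular parts. On $\{\Delta=1\}$ these are $dv\,\lambda(d\omega)$ and $I\{v>1\}\,dv\,(\delta_{\xi(v)}+\delta_{-\xi(v)})$. On $\{\Delta=0\}$ the part is $dv$. Before division by $\Sigma_\theta$, the three densities under $\theta$ are $k+r$, $1$ and $U_\theta(v)=\int\varphi\,d\Lambda_v$.

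Under $\theta_j$, the first density converges weakly to $k+r$, which is also its value under $\theta^i$. For the third density, (4) and Lemma 1 give
$$U_{\theta_j}(v)=U_\theta(v)+\epsilon\int D_j\,d\Lambda_v+A(v)I\{v>1/j\}\int\omega_j(\varphi+\epsilon D_j)\,d\lambda\ \longrightarrow\ U_\theta(v)+c\epsilon A(v)=U_{\theta^i}(v),$$
pointwise and boundedly. Hence $\Sigma_{\theta_j}\to\Sigma_{\theta^i}$, and the observed densities are uniformly bounded and converge weakly in $L_2(M)$ to the density under $\theta^i$. Their $n$-fold products converge weakly in $L_2(M^n)$, since product functions span a dense subspace. $\Box$

**Lemma 3.** *Let $\ell(u,\theta)$ be either of the following losses, defined for Borel functions $u:(0,2)\to[-1,1]$:*
$$\frac1{\Sigma_\theta}\int\big|uN^1_\theta-N^\iota_\theta\big|\,dv,\qquad\quad\frac1{2\Sigma_\theta}\int\big(|N_\theta^{\omega_1}|-uN_\theta^{\omega_1}\big)\,dv .\tag{5}$$
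*There is a constant $\kappa>0$ such that every estimator $u_n=u_n(\cdot\,;O_1,\dots,O_n)$ has $\limsup_nE_\theta\,\ell(u_n,\theta)\ge\kappa$ for some admissible $\theta$.*

PROOF OF LEMMA 3. At $\theta=(0,f_0)$ and for $v>1$, the measure $\Lambda_v$ has mass 3, and Lemma 1 gives $|N_\theta^{\omega_1}(v)-c/2|\le c/10$. Choose $\rho_0>0$ such that $|N_\theta^{\omega_1}-c/2|\le c/5$ on $(1,2)$ whenever $\theta$ is within distance $\rho_0$ of $(0,f_0)$. Let $\Theta_0$ be the set of finite pairs at distance less than $\rho_0$ from $(0,f_0)$.

We first find $\kappa>0$ such that, for every $\theta\in\Theta_0$ and all large $i$,
$$\ell(u,\theta)+\ell(u,\theta^i)\ge3\kappa\quad\text{for every }u.\tag{6}$$
For the first loss, put $\delta_0=\min_\omega|\iota(\omega)-\iota(-\omega)|$, which is positive by compactness. The sum of the two integrands is at least $|N^\iota_{\theta^i}-N^\iota_\theta|-|N^1_{\theta^i}-N^1_\theta|$. By (4), this is at least $c\delta_0/2-o(1)$ on $(1,2)$. So (6) holds with $3\kappa=c\delta_0/\{20(1+B)\}$.

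For the second loss, consider the set $\{v>1:\xi_1(v)\xi_i(v)=-1\}$, which has measure $1/2$. On it $N_\theta^{\omega_1}\ge c/4$, while (4) gives $N_{\theta^i}^{\omega_1}\le-c/4$ for large $i$. The two integrands add up to at least $c/2$ there, so (6) holds with $3\kappa=c/\{64(1+B)\}$.

Now suppose that $\limsup_nE_\theta\,\ell(u_n,\theta)<\kappa$ for every admissible $\theta$. The map $\theta\mapsto P_\theta$ is continuous in total variation, and $\ell(u,\theta)$ is bounded and continuous in $\theta$, uniformly in $u$. The closure $\Theta$ of $\Theta_0$ is therefore the union of the closed sets
$$\Theta(n_0)=\{\theta\in\Theta:\ E_\theta\,\ell(u_n,\theta)\le\kappa\ \text{ for all }n\ge n_0\}.$$
By Baire's theorem, some $\Theta(n_0)$ has nonempty interior in $\Theta$. We can thus find $\theta\in\Theta_0$ and $\rho>0$ such that every finite $\theta'$ within distance $\rho$ of $\theta$ belongs to $\Theta(n_0)$ and satisfies $\sup_u|\ell(u,\theta')-\ell(u,\theta)|\le\kappa$. For these pairs, $E_{\theta'}\ell(u_n,\theta)\le2\kappa$ for all $n\ge n_0$.

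Fix $i$ so large that both (6) and Lemma 2(iii) apply. Taking $F=\ell(u_n,\theta)$ gives $E_{\theta^i}\ell(u_n,\theta)\le2\kappa$ for all $n\ge n_0$. By (6), $E_{\theta^i}\ell(u_n,\theta^i)\ge\kappa$ for all $n\ge n_0$. This is a contradiction, since $\theta^i$ is admissible. $\Box$

The last two lemmas prepare for Theorem 3. Let $\mathbb S$ be the set of nonempty finite sequences with first term in $\{-1,1\}$ and later terms in $\mathbb N$. Write $sj$ for $s$ followed by $j$, and $\beta|k$ for the first $k$ terms of a sequence $\beta$. A *tree* is a subset of $\mathbb S$ that contains the nonempty initial segments of its members. A *branch* of a tree $T$ is an infinite sequence $\beta$ with $\beta|k\in T$ for all $k\ge1$. The set $\mathcal T$ of all trees is a compact subset of $\{0,1\}^{\mathbb S}$.

**Lemma 4.** *For every Borel map $\Psi:\mathcal T\to\{-1,1\}$ there is a tree $T$ with exactly one branch $\beta$, and this branch satisfies $\beta_1=\Psi(T)$.*

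PROOF OF LEMMA 4. We use two standard facts (Kechris (1995, Theorems 15.6 and 13.7)). Any two uncountable Polish spaces are Borel isomorphic. Every Borel subset of a Polish space is the image of a closed subset of $\mathbb N^{\mathbb N}$ under a continuous injection.

By the first fact, there is a Borel map $x\mapsto F_x$ from $\Omega$ onto the Polish space of continuous maps $\Omega\to\mathcal T$. The function $x\mapsto\Psi(F_x(x))$ is Borel. Apply the second fact to its two level sets. We obtain a closed set $C\subset\{-1,1\}\times\mathbb N^{\mathbb N}$ and a continuous bijection $\Phi:C\to\Omega$ such that $\beta_1=\Psi(F_x(x))$ whenever $x=\Phi(\beta)$. Define
$$G(x)=\big\{\beta|k:\ \beta\in C,\ k\ge1,\ \Phi(\beta)|k=x|k\big\}.$$
This is a tree. Whether it contains a given sequence of length $k$ depends only on $x|k$, so $G$ is continuous.

Clearly $\Phi^{-1}(x)$ is a branch of $G(x)$. If $\beta$ is any branch, there are $\beta^k\in C$ with $\beta^k\to\beta$ and $\Phi(\beta^k)\to x$, whence $\beta\in C$ and $\Phi(\beta)=x$. So the branch is unique. Finally, choose $x$ with $F_x=G$ and take $T=G(x)$. $\Box$

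Fix $0<\epsilon\le1/52$. Choose pairwise disjoint nondegenerate closed intervals
$$J_{(-1)}\subset(-1,-1+\epsilon),\qquad J_{(1)}\subset(1-\epsilon,1),\qquad I_s\subset(1-\epsilon,1)\quad(s\in\mathbb S),$$
which accumulate only at 1. Inside each $I_s$ choose disjoint nondegenerate closed intervals $J_{sj}$, $j\in\mathbb N$, which accumulate only at the right endpoint of $I_s$ and do not contain it. Let $U$ be the open set obtained by deleting these right endpoints from $(-1,1)$. Each compact subset of $U$ meets only finitely many $J_s$.

We can therefore choose the following functions in $C_c^\infty(-1,1)$, for $s\in\mathbb S$:

- probability densities $\sigma_s$ supported in $J_s$;
- functions $0\le\zeta_s\le1$ with pairwise disjoint supports and $\zeta_s=1$ on $J_s$;
- functions $\chi_s$ equal to 1 on $I_s$ and to 0 on every $J_t$ outside $I_s$.

For a tree $T$, let $\mathcal E_T$ be the countable family
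$$I\{s\notin T\}\,\zeta_s,\qquad\chi_s-\epsilon\zeta_s,\qquad e-\sum_t\Big(\int e\,\sigma_t\Big)\zeta_t,\tag{7}$$
where $s\in\mathbb S$ and $e$ runs through a fixed countable, uniformly dense subset of $C_c^\infty(U)$. Each sum over $t$ is finite. For an infinite sequence $\beta$, put
$$H_\beta=(1-\epsilon)\sum_{k\ge1}\epsilon^{k-1}\sigma_{\beta|k}.$$
This is a probability density. It is $C^\infty$ on $(-1,1)$, because its terms with $k\ge2$ are supported in distinct intervals $I_s$.

**Lemma 5.** *Let $T$ have exactly one branch $\beta$. A function $H\in L_1[-1,1]$ is orthogonal to $\mathcal E_T$ if and only if it is a multiple of $H_\beta$.*

PROOF OF LEMMA 5. Substitution shows that $H_\beta$ is orthogonal to each function in (7). Conversely, let $H$ be orthogonal to them and put $c_s=\int\zeta_sH$, so that $\sum_s|c_s|<\infty$. The third family gives $\int e\,(H-\sum_sc_s\sigma_s)=0$ for every $e\in C_c^\infty(U)$. Since the complement of $U$ is countable, $H=\sum_sc_s\sigma_s$ almost everywhere. The first two families now give
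$$c_s=0\quad(s\notin T),\qquad\sum_jc_{sj}=\epsilon c_s\quad(s\in\mathbb S).$$
If $c_s\ne0$, then $c_{sj}\ne0$ for some $j$. Repeating this step extends $s$ to a branch of $T$, which must be $\beta$. So $c_s$ vanishes unless $s$ is an initial segment of $\beta$, and $c_{\beta|(k+1)}=\epsilon c_{\beta|k}$. $\Box$

PROOF OF THEOREM 1. Write $\|\cdot\|$ for the $L_1(\mu)$ norm, and put $B'=B\vee1$.

*The zeros of $R$.* By (2), $q=e^g\psi_2(\cdot\,;\varphi^*)$, $\bar q=e^g\bar\psi(\cdot\,;\varphi^*)$ and $E[(1-\Delta)Y|X]=e^g\psi_1(X;\varphi^*)$. Hence $R(\varphi^*)=0$ and $m=m(\cdot\,;\varphi^*)$.

Conversely, let $\varphi$ be Borel with values in $[b,B]$ and $R(\varphi)=0$. Put $e^{\widetilde g}=\bar q/\bar\psi(\cdot\,;\varphi)$. Keep $P$ on $\{\Delta=1\}$, and on $\{\Delta=0\}$ use the measure $e^{\widetilde g(z)}\varphi(y)P(dx,dy,\Delta=1)$. The resulting law has the form (2), the same observed law as $P$, and regression function $m(\cdot\,;\varphi)$. Since $P$ is identified, $m(\cdot\,;\varphi)=m$.

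*Compactness.* Every sequence in $\mathcal F$ has a subsequence along which $\psi_1$, $\psi_2$ and $\bar\psi$ converge in $L_1(\mu)$ to their values at some Borel $\varphi$ with values in $[b,B]$. Under the first alternative of the theorem, take a subsequence that converges in $L_1(P_Y)$. Under the second, take one that converges weak-star in $L_\infty(P_Y)$. In that case $\psi_k(x;\varphi)$ is the integral of $\varphi$ against a fixed element of $L_1(P_Y)$ for almost every $x$, and dominated convergence applies. In both cases $\bar\psi=E[\psi_2|Z]$ converges as well.

Along this subsequence $R$ converges to $R(\varphi)$. Also $m(\cdot\,;\cdot)$ converges in $L_1(\mu)$ to $m(\cdot\,;\varphi)$, because $\psi_2(\cdot\,;\varphi)>0$ and $|\psi_1/\psi_2|\le1$. Arguing by contradiction, for each $t>0$ we obtain $\rho>0$ such that
$$\varphi\in\mathcal F,\quad R(\varphi)\le\rho\quad\Longrightarrow\quad\|m(\cdot\,;\varphi)-m\|\le t/2.\tag{8}$$

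*The histogram errors.* For a function $W$ of $O$ with $|W|\le B'$, put
$$S(W)=\sum_A\Big|\frac1n\sum_{i=1}^nW_iI\{X_i\in A\}-E\big[WI\{X\in A\}\big]\Big|,$$
where $A$ runs over the cells. The histogram estimate of $E[W|X]$ is within $S(W)+B'S(1)$, in $L_1(\mu)$, of the function formed by the population cell averages. The same bound holds for $E[W|Z]$, whose cells are unions of cells $A$. Moreover,
$$ES(W)\le B'\sum_A\min\big\{2\mu(A),\sqrt{\mu(A)/n}\big\}\to0 .$$
Indeed, the cells that meet a fixed ball contribute $O((nh^d)^{-1/2})$, and the others contribute at most $2B'$ times the mass outside the ball. Changing one observation changes $S(W)$ by at most $2B'/n$. McDiarmid's (1989) inequality thus gives $P\{S(W)-ES(W)>s\}\le\exp\{-ns^2/(2B'^2)\}$.

Cell averaging is a contraction on $L_1$ and converges strongly to the identity as $h\to0$. It therefore converges uniformly on the relatively compact families found above. Let $\mathcal D_n$ be the largest of $S(1)$ and the $L_1(\mu)$ errors of the six histogram estimates, over $\varphi\in\mathcal F_n$. A union bound over $2n+3$ choices of $W$ shows that $P\{\mathcal D_n>s\}$ is exponentially small in $n$ for every $s>0$.

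*Conclusion.* The integrand of $\widehat R_n$ is constant on cells and bounded by $B'$. Hence $|\widehat R_n-R|\le5B'\mathcal D_n$ on $\mathcal F_n$, and
$$R(\widehat\varphi_n)\le\min_{\mathcal F_n}R+10B'\mathcal D_n .$$
The minimum tends to zero by (F′) and dominated convergence. Next,
$$\Big|\frac{\widehat\psi_1}{\widehat\psi_2}-\frac{\psi_1}{\psi_2}\Big|\le\min\Big\{2,\ \frac{|\widehat\psi_1-\psi_1|+|\widehat\psi_2-\psi_2|}{\psi_2}\Big\},\qquad\psi_2\ge b(1-q),$$
also when $\widehat\psi_2=0$. So, for $\varphi\in\mathcal F_n$ and $s>0$,
$$\|\widehat m_n(\cdot\,;\varphi)-m(\cdot\,;\varphi)\|\le2\mathcal D_n+\frac{2\mathcal D_n}{bs}+2\mu\{1-q<s\}.$$
Since $q<1$ almost everywhere, we can fix $s$ so that the last term is below $t/4$. Together with (8), this gives $\|\widehat m_n-m\|\le t$ whenever $n$ is large and $\mathcal D_n$ is below a fixed positive constant. $\Box$

PROOF OF THEOREM 2. Theorem 1 shows that (c) implies (b). Complete laws are identified and the loss is bounded, so (b) implies (a). Suppose that (c) fails. Under $P_\theta$ we have $m=N^\iota_\theta/N^1_\theta$ and $\mu(dv)=N^1_\theta(v)\,dv/\Sigma_\theta$. The first loss in (5) is therefore $\int|u-m|\,d\mu$. Lemmas 2(i) and 3 give the last assertion of the theorem, which contradicts (a). $\Box$

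PROOF OF THEOREM 3. Both parts use a list $e_1^T,e_2^T,\dots$ in $C_c^\infty(-1,1)$, specified below. Each entry is a fixed function, possibly multiplied by one indicator $I\{s\notin T\}$. Put
$$k_T(v,y)=1+\sum_{l\ge1}a_l\,e_l^T(y)\cos(\pi lv),\qquad0\le v\le1 .$$
Here the $a_l>0$ do not depend on $T$. They are so small that the series converges uniformly with all its derivatives and $|k_T-1|\le1/2$. Then $k_T(\cdot,y)$ is a probability density. For $H\in L_1[-1,1]$, the function $\int k_T(\cdot,y)H(y)\,dy$ vanishes if and only if $H$ is orthogonal to 1 and to every $e_l^T$.

When $T$ has exactly one branch $\beta$, define a law as follows.

- $P\{\Delta=0\}=\varrho$.
- Given $\Delta=1$, the response $Y$ is uniform on $[-1,1]$.
- Given $\Delta=0$, it has a positive density $f_\beta$, specified below.
- Given $(Y,\Delta)$, the instrument has density $k_T(\cdot,Y)$.

The odds of nonresponse are $2\varrho f_\beta(y)/(1-\varrho)$, so (2) holds with constant $g$. The respondents have joint density $k_T/2$.

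In each part, the numbers $\gamma_l=\int e_l^Tf_\beta$ will depend on neither $T$ nor $\beta$. The density of $V$ given $\Delta=0$ is then the fixed function $1+\sum_la_l\gamma_l\cos(\pi lv)$. Together with $\varrho$ and $k_T/2$, this function defines a distribution $Q_T$ of $O$ for *every* tree $T$. The map $T\mapsto Q_T$ is continuous in total variation. Let $\mu_T$ be the distribution of $V$ under $Q_T$. By the monotone class theorem, $T\mapsto\mu_T\times Q_T^{\mathbb N}$ is a Borel kernel, and so
$$A(T)=\limsup_{n\to\infty}\iint m_n\,d\mu_T\,dQ_T^{\mathbb N}$$
is a Borel function on $\mathcal T$. If $T$ has exactly one branch, then $\int m\,d\mu=EY$ gives
$$\limsup_{n\to\infty}E\int|m_n-m|\,d\mu\ge|A(T)-EY|.\tag{9}$$

*Part (i).* Let $\sigma_0\in C_c^\infty(-1,1)$ be a probability density supported to the left of $J_{(-1)}$. The list consists of $\sigma_0'$, the function $(\zeta_{(-1)}+\zeta_{(1)})''$, and the second derivatives of the members of $\mathcal E_T$. Put
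$$\varphi_\beta(y)=C_\beta+\int(y-t)_+H_\beta(t)\,dt,\qquad f_\beta=\varphi_\beta/4,$$
where the constant $C_\beta$ makes the average of $\varphi_\beta$ over $[-1,1]$ equal to 2. We have $\varphi_\beta''=H_\beta$ and $0\le\varphi_\beta'\le1$. A 1-Lipschitz function on $[-1,1]$ is within 1 of its average, so $\varphi_\beta\in\mathcal F_\circ$. Integration by parts and Lemma 5 show that $\gamma_l=(1-\epsilon)/4$ for the second entry of the list and $\gamma_l=0$ for all other entries.

To prove identification, take another law in $\mathcal P(\mathcal F_\circ)$ with observed law $Q_T$. Among its nonrespondents, $(V,Y)$ has density $k_T(v,y)\widetilde f(y)$, where $\widetilde f$ is a positive multiple of a member of $\mathcal F_\circ$. Thus $u=\widetilde f-f_\beta$ is orthogonal to 1 and to the whole list. Also $u''\in L_1$, since both densities are convex with bounded derivative. Integration by parts and Lemma 5 show that $u''$ is a multiple of $H_\beta$. The second entry of the list forces this multiple to be zero, so $u$ is affine. The first entry forces its slope to be zero, and $\int u=0$ gives $u=0$.

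It remains to compute the mean. We have
$$EY=\frac\varrho4\int\Gamma(t)H_\beta(t)\,dt,\qquad\Gamma(t)=\int_t^1y(y-t)\,dy=\frac{(1-t)^2(2+t)}6 .$$
The function $\Gamma$ decreases from $\Gamma(-1)=2/3$ to $\Gamma(1)=0$, with $|\Gamma'|\le1/2$. Since $H_\beta$ puts mass at least $1-\epsilon$ within $\epsilon$ of $\beta_1$,
$$\Big|EY-\frac\varrho{12}(1-\beta_1)\Big|\le\frac\varrho4\Big(\frac\epsilon2+\frac{2\epsilon}3\Big)\le\frac{\varrho\epsilon}3 .$$
Apply Lemma 4 with $\Psi(T)=1$ if $A(T)\ge\varrho/12$ and $\Psi(T)=-1$ otherwise. For the resulting tree, $|A(T)-EY|\ge\varrho/12-\varrho\epsilon/3\ge\varrho/13$. Part (i) follows from (9).

*Part (ii).* Take $\epsilon\le\delta/4$, let the list be $\mathcal E_T$, and put $f_\beta=\epsilon/2+(1-\epsilon)H_\beta$. Here $\gamma_l=\frac\epsilon2\int e_l^T$ by Lemma 5. These numbers do not involve $\beta$, but unlike those in part (i) they do depend on $T$. We therefore define $Q_T$, for every tree $T$, by giving $V$ the density
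$$1-\epsilon+\frac\epsilon2\int k_T(v,y)\,dy$$
on $\{\Delta=0\}$. The map $T\mapsto Q_T$ is still continuous in total variation, so $A$ is Borel and (9) holds as before.

Let $T$ have exactly one branch $\beta$, and let $f_Y>0$ be the density of $Y$. If $H(Y)$ is integrable and $E[H(Y)|V]=0$, then $Hf_Y$ is orthogonal to 1 and to $\mathcal E_T$. By Lemma 5 it is a multiple of $H_\beta$ with integral zero. Hence $H=0$, and the law is complete. Furthermore,
$$\beta_1EY=\varrho(1-\epsilon)\int\beta_1y\,H_\beta(y)\,dy\ge\varrho(1-\epsilon)\{(1-\epsilon)^2-\epsilon\}\ge(1-4\epsilon)\varrho .$$
Apply Lemma 4 with $\Psi(T)=1$ if $A(T)\le0$ and $\Psi(T)=-1$ otherwise. For the resulting tree, $|A(T)-EY|\ge(1-\delta)\varrho$, and (9) completes the proof. $\Box$

PROOF OF THEOREM 4. (i) The proof of Theorem 1 is unchanged if the factor $Y$ in $m$, $\eta$ and $\psi_1$ is replaced by any Borel function of $Y$ bounded by 1. The excess error of a plug-in classifier is at most twice the $L_1$ error of its regression estimate (Devroye, Györfi and Lugosi (1996, Theorem 2.2)).

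(ii) Take $y_0$ from Lemma 1 and code labels and predictions by $\pm1$. The label is then $\omega_1$, and the excess error of a classifier $u$ under $P_\theta$ is the second loss in (5). The result follows from Lemmas 2(i) and 3. $\Box$
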